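# TESTING CLUSTERS OF SIMILAR MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of distributions over $\{0,\dots,n\}$ has $(k,\gamma)$-similar means if $k$ intervals of length $\gamma n$ cover all of its means. Levi, Ron and Rubinfeld tested this property with $\tilde O(k^2/\epsilon^2)$ queries, and showed that the complexity for $k=1$ is $\tilde\Theta(1/\epsilon^2)$. We ask whether more clusters really require more queries. For $\gamma=0$, where the property is having at most $k$ distinct means, they do not: $\tilde O(1/\epsilon^2)$ queries suffice for every $k$. Adaptivity is essential here, since the non-adaptive complexity is $\tilde\Theta(k/\epsilon^2)$. For arbitrary $\gamma$, $\tilde O(1/\epsilon^2)$ queries distinguish collections with $k$ clusters from those that are $\epsilon$-far from having $(1+\alpha)k$ clusters, for any fixed $\alpha>0$. Without this slack we use $\tilde O(\min\{k,1/(k\epsilon)\}/\epsilon^2)$ queries, which is always $\tilde O(\epsilon^{-5/2})$.

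## 1. Introduction

Let $\mathcal D=(D_1,\dots,D_m)$ be a collection of distributions over $\{0,\dots,n\}$. It has *$(k,\gamma)$-similar means* if its means can be covered by $k$ intervals of length $\gamma n$. It is *$\epsilon$-far* from this property if $\frac1m\sum_i\|D_i-D_i^*\|_1>\epsilon$ whenever $(D_1^*,\dots,D_m^*)$ has the property. A tester must tell these two cases apart with probability at least $2/3$. We work in the *query model* of [14], where a query names an index $i$ and returns an independent sample from $D_i$. A tester is *non-adaptive* if it fixes all its queries before seeing any answer.

For example, given a large bag of coins, we may want to know whether only $k$ different biases occur in it. No assumption is made about the gaps between the biases or about how often each one occurs.

Levi, Ron and Rubinfeld [15] introduced the property. They determined the query complexity for $k=1$ to be $\tilde\Theta(1/\epsilon^2)$, and gave a tester for general $k$ that makes $\tilde O(k^2/\epsilon^2)$ queries. The problem is meaningful for $k$ up to order $1/\epsilon$, where this bound reaches $\tilde O(\epsilon^{-4})$. Their tester searches for $k+1$ distributions, no two of which can share an interval. Each of these may have to be measured to accuracy $\epsilon$, so a factor of $k$ appears to be unavoidable. We ask whether it is.

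*Does testing for many clusters of means cost more than testing for one?*

### 1.1. Our Contributions

Throughout, the tilde hides powers of $\log(1/\epsilon)$. None of our upper bounds depends on $m$ or $n$.

RESULTS FOR DISTINCT MEANS. For $\gamma=0$ and every $k$, we give a tester that makes $\tilde O(1/\epsilon^2)$ queries (Theorem 1). This is optimal up to logarithmic factors for all $k\le 1/(40\epsilon)$ (Theorem 2). In almost the same range, non-adaptive testers need $\tilde\Omega(k/\epsilon^2)$ queries (Theorem 3).

The tester counts the clusters without finding them. The number of distinct means is the sum, over $t$, of the probability that the $t$-th randomly drawn distribution has a mean not seen before. Checking this event to a given accuracy costs, on average, about as much as measuring one mean to that accuracy, because most comparisons end early. There is also a trade-off: when a precise count is needed, most clusters are easy to tell apart, and when many clusters are hard to tell apart, a rough count is enough. Lemma 4 makes this quantitative.

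RESULTS FOR INTERVALS OF ANY LENGTH. For arbitrary $\gamma$, we first give a non-adaptive tester that makes $\tilde O(k/\epsilon^2)$ queries (Theorem 4), which matches Theorem 3. We then estimate the statistic of this tester from a small part of its data. For every integer $0\le s\le k$, this distinguishes $(k,\gamma)$-similar means from being $\epsilon$-far from $(k+s,\gamma)$-similar means with
$$\tilde O\left(\frac{k}{(s+1)\,\epsilon^2}\right)$$
queries (Theorem 5). For $s=\lfloor\alpha k\rfloor$ with fixed $0<\alpha\le1/2$, the bound is $\tilde O(1/\epsilon^2)$, which again matches Theorem 2. For the original problem, with no slack, we obtain $\tilde O(\min\{k,1/(k\epsilon)\}/\epsilon^2)\le\tilde O(\epsilon^{-5/2})$ (Corollary 6).

THE $\ell_1$ DISTANCE. Moving a mean slightly towards $0$ or $n$ can be very expensive in $\ell_1$ distance. For this reason, the tester of [15] estimates the means of modified distributions. We show that plain empirical means suffice, provided their accuracy is measured on the Hellinger scale (Lemma 2). All our results also hold for the Earth Mover's Distance.

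### 1.2. Related Work

The closest work is [15], and we know of no later improvement of its bound for general $k$. Quantum testers for $k=1$ appear in [8].

One could test by learning the distribution of the means, a problem studied in [19]. Liu [16] shows that learning it to Wasserstein distance $\epsilon$ takes $\Theta(\epsilon^{-3})$ samples, with or without adaptivity. This gives an $O(\epsilon^{-3})$ tester under the Earth Mover's Distance. Our bounds are polynomially smaller for all $k$ and $\gamma$. Adaptivity is known to help in estimating quantiles and related functionals of a population of means [13, 21]. As reported in [16], its role in goodness-of-fit testing for populations of coins is studied in [7].

Clusterability of exactly observed points was studied in [3]. Support size was studied for ordinary distributions in [18, 20], and for distributions over long strings in [1]. Theorem 5 is in the spirit of the testers for unions of $k$ intervals whose complexity does not depend on $k$ [4, 12].

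We use several known ideas. Counting clusters by local trials is modeled on [6], and the probability of seeing a new species goes back to Good [10]. The fact that random order keeps chains of dependence short is used as in [17]. Our estimators are multilevel in the sense of Giles [9]. The convexity in Lemma 1 is familiar from problems with Monge costs [2]. The non-adaptive lower bound combines moment matching at Chebyshev nodes, as in [15], with a bound on collisions inside blocks, as in [5].

### 1.3. Further Research

We do not settle the case of general $\gamma>0$ with no slack in $k$. There the worst-case complexity lies between $\Omega(\epsilon^{-2})$ and $\tilde O(\epsilon^{-5/2})$, and our upper bound is largest near $k=\epsilon^{-1/2}$. The difficulty is that the position of one interval can constrain a long chain of others, which does not happen when the intervals are points. We have also made no attempt to optimize logarithmic factors.

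## 2. Preliminaries

Let $x_i\in[0,1]$ be the mean of $D_i$ divided by $n$. From now on, "mean" refers to this normalized value. Let $\nu$ be the distribution of $x_i$ for a uniformly random index $i$. A *window* is a set $[z,z+\gamma]\cap[0,1]$ with $z\in[0,1]$.

We assume that $\epsilon$ is below a small absolute constant, and write $L=\log_2(1/\epsilon)$. The constants in the $\Theta(\cdot)$ parameters of our algorithms are sufficiently large absolute constants.

THE COST OF MOVING A MEAN. Define $c(x,x)=0$ and
$$c(x,z)=\frac{z-x}{1-x}\ \text{ for } z>x,\qquad c(x,z)=\frac{x-z}{x}\ \text{ for } z<x .$$
The function $c(x,\cdot)$ is continuous, convex and at most $1$. Let $c(x,Z)=\min_{z\in Z}c(x,z)$. Let $C(j)$ be the minimum of $\int c(x,Z)\,d\nu(x)$ over all unions $Z$ of $j$ windows, not necessarily distinct.

Mixing a distribution of mean $x$ with the point mass at $n$ or at $0$, with weight $c(x,z)$, changes its mean to $z$. The $\ell_1$ cost is at most $2c(x,z)$. Hence an $\epsilon$-far collection has $C(k)>\epsilon/2$. After halving $\epsilon$, *it is enough to design testers that reject when $C(k)>\epsilon$.*

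**Lemma 1.** *The sequence $C(1),C(2),\dots$ is non-increasing and convex, and $C(j)\le2/j$.*

*Proof.* Monotonicity is clear. For odd $j$, take windows containing the points $a/(j+1)$, $1\le a\le j$. These points include $1/2$. Each mean reaches one of them by moving at most $1/(j+1)$ towards $1/2$, at cost at most $2/(j+1)$. For even $j$, use $j-1$ windows.

For convexity, take optimal solutions with $j-1$ and $j+1$ windows. Sort their $2j$ left endpoints and deal them alternately into two new solutions. Fix $x$ and $\beta\ge0$. The left endpoints of the windows that $x$ can reach at cost at most $\beta$ form an interval. If this interval meets both old solutions, then it contains two consecutive sorted endpoints, so it meets both new solutions. If it meets one old solution, then it meets at least one new solution. Integrating over $\beta$ and $x$ gives $2C(j)\le C(j-1)+C(j+1)$. $\square$

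In particular, we may assume that $k\le2/\epsilon$.

THE ACCURACY OF A MEASUREMENT. Let $\theta(x)=(1+\sqrt x-\sqrt{1-x})/2$, an increasing bijection of $[0,1]$, and let $h(x,z)=|\theta(x)-\theta(z)|$. Both $c$ and $h$ are invariant under the reflection $x\mapsto1-x$. For $x<z$,
$$h(x,z)=\frac{z-x}{2}\left(\frac1{\sqrt z+\sqrt x}+\frac1{\sqrt{1-z}+\sqrt{1-x}}\right).$$
Since $\frac1z+\frac1{1-x}\ge\frac1{z(1-x)}$, and each denominator in the parentheses is at least $\sqrt{z-x}$, we get
$$\frac{(z-x)^2}{16\,z(1-x)}\ \le\ h(x,z)^2\ \le\ z-x. \tag{2.1}$$

The *width* of an interval is its diameter under $h$. The *cells of depth $d$* are the $2^d$ consecutive intervals of width $2^{-d}$ that partition $[0,1]$. All but the last are open on the right.

**Lemma 2.** *Let $Z$ be a union of $j$ windows, let $W\subseteq[0,1]$, and let $E=\int_W h(x,Z)^2d\nu$. Some union $Z'$ of $j$ windows satisfies $\int_W c(x,Z')\,d\nu\le6\sqrt{\nu(W)E}$.*

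*Proof.* The case $E=0$ is trivial. Let $\sigma=\sqrt{8E/\nu(W)}$. If $\sigma>1$, the claim follows from $c\le1$. Otherwise map each $z\in Z$ to $z'=(1-\sigma)z+\sigma/2$. The image of $Z$ lies in $j$ windows. We claim that
$$c(x,z')\le\sigma+8h(x,z)^2/\sigma .$$
By reflection, assume $z'<x$. If $z\ge x$, then $z'\ge(1-\sigma)x$, so $c(x,z')\le\sigma$. If $z<x$, then
$$x-z'=\sigma z+(x-z)-\sigma/2\le\sigma x+(x-z)^2/(2\sigma),$$
and the claim follows on dividing by $x$ and using (2.1). Integrating over $W$ gives the bound $\sigma\nu(W)+8E/\sigma\le6\sqrt{\nu(W)E}$. $\square$

An *estimate of level $\ell$* for $D_i$ is a closed interval of width at most $2^{-\ell}$ that contains $x_i$. The estimate of level $0$ is $[0,1]$ and needs no queries.

**Fact 3.** *An estimate of level $\ell$ can be obtained from $O(4^\ell L)$ queries, with failure probability at most $\epsilon^{10}$.*

*Proof.* Let $\bar x$ be the average of $r$ independent $[0,1]$-valued variables of mean $x$. For $z>x$, Hoeffding's inequality [11] gives $\Pr[\bar x\ge z]\le e^{-r\,\mathrm{kl}(z\|x)}$, where $\mathrm{kl}$ is the binary KL-divergence. The lower tail is symmetric. Also,
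$$\mathrm{kl}(z\|x)\ge(\sqrt z-\sqrt x)^2+(\sqrt{1-z}-\sqrt{1-x})^2\ge2h(x,z)^2 .$$
Thus $\Pr[h(\bar x,x)\ge\beta]\le2e^{-2r\beta^2}$. Take $\beta=2^{-\ell-1}$. $\square$

We analyze each algorithm in the ideal experiment where every estimate is conditioned on not failing. In that experiment we prove error probability at most $1/5$ and expected query complexity at most some $T=\tilde O(\epsilon^{-3})$. The actual algorithm is stopped after $100T$ queries. By Markov's inequality and a coupling with the ideal experiment, its error probability is below $1/3$.

## 3. Results for Distinct Means

In this section $\gamma=0$, except in Theorem 2.

### 3.1. A Structural Lemma

Suppose that the $K$-th center lowers the cost noticeably. We show that $[0,1]$ can then be cut into $K$ parts, each containing mass that is away from the cuts, and that this mass is hard to detect in only a few parts.

**Lemma 4.** *Let $K\ge2$ and $\lambda=C(K-1)-C(K)>0$. There are points $b_1<\dots<b_{K-1}$, cutting $[0,1]$ into intervals $I_1,\dots,I_K$, with the following property. If $\rho(x)=\min_a h(x,b_a)$ and $E_a=\int_{I_a}\rho^2d\nu$, then*
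$$\sum_{a=1}^K\frac1{E_a}=O\left(\frac1{\lambda^2}\right).$$

*Proof.* Take optimal centers $z_1<\dots<z_K$. They are distinct because $\lambda>0$. Assign each mean to a cheapest center. Let $V_a$ be the set of means assigned to $z_a$, and let $p_a=\nu(V_a)$. Define the convex function
$$G_a(z)=\int_{V_a}\big(c(x,z)-c(x,z_a)\big)\,d\nu .$$
Replacing $z_a$ and $z_{a'}$ by a single point $z$ leaves $K-1$ centers. Therefore $G_a(z)+G_{a'}(z)\ge\lambda$ for all $z$ and all $a\ne a'$.

It follows that the intervals $[u_a,v_a]=\{z:G_a(z)\le\lambda/4\}$ are disjoint. They appear in increasing order, since $z_a\in[u_a,v_a]$. By continuity, $G_a(v_a)=\lambda/4$ for $a<K$, and $G_a(u_a)=\lambda/4$ for $a>1$.

*The gaps are long.* Write $v=v_a$ and $u=u_{a+1}$. Both $G_a(u)-G_a(v)$ and $G_{a+1}(v)-G_{a+1}(u)$ are at least $\lambda/2$. Checking the cases $x\le v$, $v<x\le u$ and $x>u$ shows that
$$c(x,u)-c(x,v)\le\frac{u-v}{1-v},\qquad c(x,v)-c(x,u)\le\frac{u-v}{u}.$$
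Hence $p_a(u-v)\ge(1-v)\lambda/2$ and $p_{a+1}(u-v)\ge u\lambda/2$. Adding these gives $u-v\ge\lambda/(2p_a+2p_{a+1})$.

Let $b_a$ be the midpoint of $[v_a,u_{a+1}]$. Put $P_a=p_{a-1}+p_a+p_{a+1}$, where $p_0=p_{K+1}=0$. Each cut adjacent to $[u_a,v_a]$ is at Euclidean distance at least $g_a=\lambda/(4P_a)$ from it.

*Each interval contains mass.* We find a function $f$ on $[u_a,v_a]$ with $0\le f\le2$ and $\int f\,d\nu\ge\lambda/4$, such that
$$x(1-x)f(x)\le x-u_a\ \text{ if } a>1,\qquad x(1-x)f(x)\le v_a-x\ \text{ if } a<K. \tag{3.1}$$
For $a=1$, take $f(x)=c(x,v_1)$. Means above $v_1$ contribute nothing positive to $G_1(v_1)=\lambda/4$, so $\int f\,d\nu\ge\lambda/4$. The case $a=K$ is symmetric.

For $1<a<K$, take $f(x)=\min\{x-u_a,v_a-x\}/(x(1-x))$. The function $c(x,\cdot)$ is linear on each side of $x$, and its slope jumps at $x$ by $1/(x(1-x))$. So its chord over $[u_a,v_a]$ exceeds it by at most $f(x)$ when $x\in[u_a,v_a]$, and coincides with it otherwise. The chord of $G_a$ exceeds $G_a$ by $\lambda/4$ at $z_a$. Thus $\int f\,d\nu\ge\lambda/4$ here too.

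*This mass is away from the cuts.* Let $x\in[u_a,v_a]$ with $a>1$, and write $b=b_{a-1}$. By (2.1), $16h(b,x)^2\ge(x-b)^2/(x(1-b))$. There are two cases.

- If $1-b\le2(1-x)$, then $(x-b)^2\ge4g_a(x-u_a)$ and (3.1) give $16h(b,x)^2\ge2g_af(x)$.
- Otherwise $x-b\ge(1-b)/2$, and $16h(b,x)^2\ge(x-b)/2\ge g_af(x)/4$.

The cut $b_a$ is handled by reflection. So $\rho^2\ge g_af/64$ on $[u_a,v_a]$, and $E_a\ge\lambda^2/(1024P_a)$. The lemma follows because $\sum_aP_a\le3$. $\square$

### 3.2. The Algorithm

To *compare* two distributions, take fresh estimates of both at levels $\ell=1,2,\dots$. The comparison *ends* at the first level $\ell$ at which the two estimates are at $h$-distance more than $2^{-\ell}$. If the means are $x$ and $y$, then:

- the comparison ends by level $\ell$ if $h(x,y)>3\cdot2^{-\ell}$;
- it does not end by level $\ell$ if $h(x,y)\le2^{-\ell}$.

Imagine an infinite sequence of independent uniform draws from $\mathcal D$, each of which is compared with all earlier draws. Draw $t$ is *new* if all $t-1$ of these comparisons end. In that case let $\Lambda_t$ be the largest level at which one of them ends, with $\Lambda_1=0$. The *price* of a new draw is the least power of four that is at least $t4^{\Lambda_t}$.

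Let $A_N$ be the expected number of new draws of price $N$. New draws have distinct means, so $\sum_NA_N\le k$ whenever $\mathcal D$ has the property. The algorithm adds up lower confidence bounds for the numbers $A_N$.

---

**Algorithm 1** (testing $(k,0)$-similar means)

1. Let $\kappa=\Theta(\sqrt L)$ and $Q=\Theta(L^8/\epsilon^2)$.
2. For each power of four $N\le\epsilon^{-5}$, let $Y_N$ be the number of successes in $Q$ independent runs of the following trial.
   - Select $t\in\{1,\dots,N\}$ uniformly, and let $\ell=\lfloor\log_4(N/t)\rfloor$.
   - Draw a distribution uniformly, and compare it with $t-1$ further uniform draws, one after another. Stop and fail as soon as a comparison has not ended by level $\ell$.
   - Succeed if the largest level at which a comparison ended is exactly $\ell$. For $t=1$, this largest level is $0$.
3. Let $S=\sum_N\frac NQ\max\{0,\,Y_N-\kappa\sqrt{Y_N}\}$. REJECT if $S>k$, and otherwise ACCEPT.

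---

A new draw $t$ has price $N$ exactly when $\Lambda_t=\lfloor\log_4(N/t)\rfloor$. So a trial succeeds with probability $A_N/N$.

**Lemma 5.** *For every collection, a trial makes $O(L^2)$ queries in expectation.*

*Proof.* Fix $t$, and hence $\ell$. A comparison of means $x$ and $y$ that is cut off at level $\ell$ costs $O(L\,\phi(x,y))$ queries, where $\phi(x,y)=\min\{4^\ell,h(x,y)^{-2}\}$.

Let $W(x)$ be the cell of depth $\ell$ containing the mean $x$ of the first draw. The trial stops no later than the first further draw whose mean lies in $W(x)$. Its expected cost is therefore at most $O(L)$ times
$$\iint\frac{\phi(x,y)}{\nu(W(x))}\,d\nu(x)\,d\nu(y)\ \le\ \int\sum_W\sup_{x\in W}\phi(x,y)\,d\nu(y)\ \le\ 4^\ell\Big(3+2\sum_{a\ge1}a^{-2}\Big),$$
where $W$ ranges over the cells of depth $\ell$. Finally, $4^\ell\le N/t$, and the average of $N/t$ over $t$ is $O(L)$. $\square$

**Lemma 6.** *In the setting of Lemma 4, suppose that $\lambda\ge\epsilon^3$. For each $a$, with probability at least $1-\epsilon^2$, there is a new draw of price $O(L^4/E_a)$ whose mean lies in $I_a$ and is not a cut point.*

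*Proof.* Let $F(r)=\nu\{x\in I_a:\rho(x)>r\}$. Then $E_a\le4\sum_{\ell\ge1}4^{-\ell}F(2^{-\ell})$. Since $E_a=\Omega(\lambda^2)$, the terms after the first $O(L)$ contribute at most $E_a/2$. Hence there are $r\le1$ and $p=F(r)$ with $r^2p=\Omega(E_a/L)$. In particular, $\ln(1/p)=O(L)$.

Take an integer $R=\Theta(L)$ with $R\ge2\ln(1/p)$. For $0\le e\le R$, let
$$X_e=\{x\in I_a:\rho(x)>er/R\},\qquad q_e=\nu(X_e),$$
and let $T_e$ be the index of the first draw with mean in $X_e$. Then $T_0\le\dots\le T_R$ and $q_R=p$.

Given that $T_0<\dots<T_e$, the mean of draw $T_e$ is distributed as $\nu$ conditioned on $X_e$. Therefore
$$\Pr[T_0<\dots<T_R]=\prod_{e<R}\Big(1-\frac{q_{e+1}}{q_e}\Big)\le\prod_{e<R}\ln\frac{q_e}{q_{e+1}}\le\Big(\frac{\ln(1/p)}R\Big)^R\le2^{-R}.$$
Also, $\Pr[T_R>2R/p]\le2^{-R}$. So with probability at least $1-\epsilon^2$, there is an $e<R$ with $t:=T_e=T_{e+1}\le2R/p$.

The mean of draw $t$ lies in $X_{e+1}$, while all earlier means lie outside $X_e$. It is thus at $h$-distance more than $r/R$ from all of them. Hence draw $t$ is new and $2^{\Lambda_t}\le6R/r$. Its price is $O(R^3/(r^2p))=O(L^4/E_a)$. $\square$

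**Theorem 1.** *For every $k$, Algorithm 1 tests $(k,0)$-similar means with $O(\epsilon^{-2}\log^{11}(1/\epsilon))$ queries.*

*Proof.* There are $O(L)$ values of $N$, so the query bound follows from Lemma 5.

The variable $Y_N$ is binomial with mean $y_N=QA_N/N$. By Chebyshev's inequality, with probability at least $9/10$ we have $|Y_N-y_N|\le\kappa\sqrt{y_N}$ for every $N$. Assume this. Treating the cases $Y_N\le y_N$ and $Y_N>y_N$ separately, and using the fact that $\max\{0,y-\kappa\sqrt y\}$ is non-decreasing in $y$, we get
$$\max\{0,y_N-2\kappa\sqrt{y_N}\}\ \le\ \max\{0,Y_N-\kappa\sqrt{Y_N}\}\ \le\ y_N. \tag{3.2}$$
If $\mathcal D$ has the property, then $S\le\sum_NA_N\le k$, and the algorithm accepts.

Now suppose that $C(k)>\epsilon$. By Lemma 1, $C(\lceil4/\epsilon\rceil)\le\epsilon/2$. So the differences $C(k+j-1)-C(k+j)$, for $1\le j\le\lceil4/\epsilon\rceil-k$, sum to at least $\epsilon/2$. Comparison with the harmonic series shows that one of them, which we call $\lambda$, satisfies
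$$j\lambda=\Omega(\epsilon/L). \tag{3.3}$$
In particular, $\lambda=\Omega(\epsilon^2/L)$.

Apply Lemma 4 with $K=k+j$. In each $I_a$, designate one new draw as in Lemma 6, if there is one. Designated draws are distinct, and their prices are $O(L^4/\lambda^2)\le\epsilon^{-5}$. Let $A'_N\le A_N$ be the expected number of designated draws of price $N$. By Lemmas 6 and 4,
$$\sum_NA'_N\ge K(1-\epsilon^2)\ge K-\frac14,\qquad\sum_NNA'_N=\sum_aO\Big(\frac{L^4}{E_a}\Big)=O\Big(\frac{L^4}{\lambda^2}\Big).$$
The left side of (3.2) is non-decreasing in $y_N$, so we may replace $A_N$ by $A'_N$ there. The Cauchy–Schwarz inequality over the $O(L)$ values of $N$ then gives
$$S\ \ge\ \sum_N\Big(A'_N-2\kappa\sqrt{NA'_N/Q}\Big)\ \ge\ k+j-\frac14-O\Big(\frac{L^3}{\lambda\sqrt Q}\Big).$$
By (3.3) and the choice of $Q$, the last term is at most $j/2$. Hence $S>k$, and the algorithm rejects. $\square$

### 3.3. Lower Bounds

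Both lower bounds use *coins*, that is, distributions supported on $\{0,n\}$. Moving a mean by $\beta$ costs at least $\beta$ in $\ell_1$ distance. The first bound is a routine extension of the one in [15].

**Theorem 2.** *If $k(\gamma+\epsilon)\le1/40$, then $\Omega(1/\epsilon^2)$ queries are needed to distinguish $(k,\gamma)$-similar means from being $\epsilon$-far from $(\lfloor3k/2\rfloor,\gamma)$-similar means.*

*Proof.* Take $2k$ coins with means $1/4+a(\gamma+10\epsilon)$, for $0\le a<2k$. Two coins that end up in one window cannot both move by less than $5\epsilon$. With at most $3k/2$ windows, at least a quarter of the coins therefore move by at least $5\epsilon$. So this collection is far.

Lowering the means with odd $a$ by $10\epsilon$ gives a collection with $(k,\gamma)$-similar means. All means lie in $[1/4,3/4]$, so each query contributes $O(\epsilon^2)$ to the KL-divergence between the two transcripts. The chain rule and Pinsker's inequality complete the proof. $\square$

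For non-adaptive testers, we build collections in which a coin reveals almost nothing useful unless it is queried many times, and in which many such coins are needed.

**Theorem 3.** *Let $q=\lceil L\rceil$ and $k\le1/(32q^5\epsilon)$. Every non-adaptive tester for $(k,0)$-similar means makes $\Omega(k/(L^{16}\epsilon^2))$ queries on some collection.*

*Proof.* By Theorem 2, we may assume that $k\ge2q^3$. For $0\le b<q$, let
$$u_b(\varphi)=\sin^2\big((\varphi+\pi b)/q\big).$$
A trigonometric polynomial of degree less than $q$ has the same sum over any $q$ equally spaced points of its period. Hence
$$\textstyle\sum_bu_b(\varphi)^r\ \text{ does not depend on }\varphi,\ \text{ for } 0\le r<q. \tag{3.4}$$
We use (3.4) twice, once for weights and once for positions.

*Weights.* Define probability vectors by $p^+_b=2u_b(0)/q$ and $p^-_b=2u_b(\pi/2)/q$. Their power sums of degree less than $q$ agree. We have $p_0^+=0$, while $p^-_b\ge2/q^3$ for every $b$.

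*Positions.* For $0\le a<q$, *comb* $a$ consists of the $q$ *teeth* $u_b(\pi(a+1/4)/q)$, $0\le b<q$. Together, the teeth of all combs are the numbers $\sin^2(\pi(e+1/4)/q^2)$ for $0\le e<q^2$. By the identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta)$, any two teeth differ by at least $2/q^4$.

*The collections.* Let $B=\lfloor k/(q^2-q)\rfloor\ge2q$ and $w=4q^7\epsilon$. The bound on $k$ gives $2Bw\le1/2$. Place $B$ blocks of length $w$ in $[1/4,3/4]$, at distance at least $w$ from each other, and put a scaled copy of the combs in each. For each block, choose an independent uniform permutation $\sigma$ of $\{0,\dots,q-1\}$.

In the collection $\mathcal D^\pm$, each of the $m$ coins independently picks a uniform block. It then picks comb $a$ with probability $p^\pm_{\sigma(a)}$, and takes a uniform tooth of that comb as its mean.

The collection $\mathcal D^+$ has at most $B(q^2-q)\le k$ distinct means. For large $m$, with probability at least $0.99$, each of the $Bq^2$ teeth carries at least a $1/(Bq^4)$ fraction of $\mathcal D^-$. Any $k$ points leave at least $Bq^2-k\ge Bq/2$ teeth at distance $w/q^4$ or more from all of them. The average movement needed is then at least $w/(2q^7)>\epsilon$, so $\mathcal D^-$ is $\epsilon$-far.

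*Indistinguishability.* Fix the queries of a tester that makes at most $B/(6w^2)\le\epsilon^{-3}$ of them. Call a coin *heavy* if it is queried more than $1/(6w^2)$ times, and *light* otherwise. There are at most $B$ heavy coins.

Consider a light coin with $r$ queries and mean $x$, in a block with left endpoint $y$. Relative to a coin of mean $y$, the likelihood ratio of its outcomes is $\prod_{i\le r}(1+(x-y)\xi_i)$. Under the coin of mean $y$, the $\xi_i$ are independent, with mean $0$ and variance $1/(y(1-y))\le6$. Expand the product. By (3.4), the terms of degree less than $q$ have the same average over every comb. By orthogonality, the sum of the remaining terms has squared $L^2$ norm at most
$$\sum_{e\ge q}\binom re(6w^2)^e\le\frac2{q!}.$$
So changing the comb of a light coin changes the law of its outcomes by at most $\sqrt{2/q!}$ in variation distance. We may therefore assign comb $0$ to all light coins, at a total cost of $\epsilon^{-3}\sqrt{2/q!}\le0.01$ in each collection.

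Except with probability $B/q!\le0.01$, every block contains fewer than $q$ heavy coins. Condition on such an assignment of coins to blocks. The $r<q$ heavy coins of a block pick combs $a_1,\dots,a_r$ with probability $\mathrm E_\sigma\prod_ip^\pm_{\sigma(a_i)}$. This is a symmetric polynomial of degree $r$ in $p^\pm$. It is determined by the power sums of degree less than $q$, so it is the same for both signs. The blocks are independent, and hence the two transcripts are within variation distance $0.03$. $\square$

## 4. Results for Intervals of Any Length

We now allow arbitrary $\gamma$. Let $i_1,i_2,\dots$ be independent uniform indices. For each $t$, take independent estimates of $D_{i_t}$ at all levels, and let $J_t(\ell)$ be the intersection of those of levels $0,\dots,\ell$. We regard these nested intervals as drawn in advance. An algorithm pays only for those it looks at.

For a cell $W$ of depth $d$ and a power of four $N$, let $\tau_W(N)$ be the least number of windows that together meet every interval in
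$$\{J_t(\ell)\ :\ \ell\ge d,\ \ t4^\ell\le N,\ \ J_t(\ell)\subseteq W\}.$$
This number is non-decreasing in $N$.

### 4.1. A Basic Algorithm

**Lemma 7.** *Let $N^*\le\epsilon^{-6}$ be a power of four. With probability at least $0.99$, the following holds for all cells $W$ of depth at most $\log_4N^*$ and all powers of four $N\le N^*$. There is a union $Z$ of $j=\tau_W(N)+2$ windows such that*
$$\int_Wc(x,Z)\,d\nu=O\Big(L\sqrt{j\,\nu(W)/N}\Big).$$
*For $W=[0,1]$, one may take $j=\tau_W(N)$.*

*Proof.* Let $Z_0$ consist of the windows that define $\tau_W(N)$. If $W\ne[0,1]$, add two windows containing the endpoints of $W$.

If $x_{i_t}\in W$ and $t4^\ell\le N$, then $h(x_{i_t},Z_0)\le2^{-\ell}$. Indeed, when $\ell$ is less than the depth of $W$, or $J_t(\ell)\not\subseteq W$, an endpoint of $W$ is this close. Otherwise $Z_0$ meets $J_t(\ell)$.

Round the left endpoints of the windows down to multiples of $1/N^*$, obtaining $Z_1$. By (2.1), this increases distances by at most $1/\sqrt{N^*}$. So for each $\ell\le\log_4N$, the first $N/4^\ell$ sampled means all avoid the set
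$$X_\ell=\{x\in W:h(x,Z_1)>2^{1-\ell}\}.$$
For a given $j\ge1$, there are $2^{O(jL)}$ possible tuples $(W,N,\ell,Z_1)$. A union bound over these tuples and over $j$ shows that, with probability at least $0.99$, every avoided set of this form has $\nu(X_\ell)=O(jL4^\ell/N)$. In that case,
$$\int_Wh(x,Z_1)^2d\nu\ \le\ \frac4N+\sum_{\ell=1}^{\log_4N}4^{2-\ell}\nu(X_\ell)\ =\ O(jL^2/N).$$
Now apply Lemma 2. $\square$

**Theorem 4.** *For all $k$ and $\gamma$, there is a non-adaptive tester for $(k,\gamma)$-similar means that makes $O(k\epsilon^{-2}\log^4(1/\epsilon))$ queries.*

*Proof.* Take a power of four $N=\Theta(kL^2/\epsilon^2)$, and accept if and only if $\tau_{[0,1]}(N)\le k$. This uses $N/4^\ell$ estimates of each level $\ell\le\log_4N$, for a total of $O(NL^2)$ queries.

If $k$ windows cover the means, then they meet every $J_t(\ell)$, and the tester accepts. Conversely, under the event of Lemma 7, acceptance implies $C(k)=O(L\sqrt{k/N})\le\epsilon$. $\square$

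### 4.2. An Improved Algorithm

Fix an integer $0\le s\le k$. We want to accept when $\mathcal D$ has $(k,\gamma)$-similar means, and to reject when $C(k+s)>\epsilon$.

The slack lets us cut $[0,1]$ into about $s$ pieces, since each cut wastes only a constant number of windows. We would then like to examine only a random sample of the pieces. However, the counts $\tau_W(N)$ may jump as $N$ grows, which would make the variance too large. We therefore use a score that combines the count with the error bound of Lemma 7. This score changes slowly, so a few accurately measured pieces suffice to correct many coarsely measured ones.

THE PIECES. Let $H=\lceil2L\rceil$. If $s<40(H+1)$, the tester of Theorem 4 is good enough, so assume otherwise. Let $M$ be the largest power of four such that
$$B:=4M(H+1)\le s/10 .$$
Draw $M$ further uniform distributions, called *anchors*, each with its own nested intervals. A cell of depth $d\le H$ is *marked* if it meets the level-$d$ interval of some anchor. The root is marked, the parent of a marked cell is marked, and each depth has at most $2M$ marked cells.

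A *piece* is an unmarked cell of depth at most $H$ whose parent is marked. The pieces and the marked cells of depth $H$ partition $[0,1]$ into at most $B$ intervals. No piece contains the mean of an anchor. By a union bound over the cells, with probability at least $0.99$,
$$\nu(W)=O(L/M)\quad\text{for every piece }W. \tag{4.1}$$

THE SCORES. Let $N^*=M4^H\le\epsilon^{-6}$ and $\Gamma=\Theta(L^3)$. Below, $N$ and $N'$ denote powers of four that are at most $N^*$. For a piece $W$ of depth $d$, put $r_W(M4^d)=0$, and put $r_W(N)=\tau_W(N)$ for $N>M4^d$. For a parameter $\lambda>0$ and $N\ge M4^d$, define
$$e_W(N)=\sqrt{\frac{\Gamma\,(r_W(N)+2)}{MN}},\qquad U_W(N)=\min_{M4^d\le N'\le N}\big\{\lambda\,r_W(N')+e_W(N')\big\}.$$
Set $U_W(N)=0$ for $N<M4^d$. Let
$$\delta_W(N)=U_W(N)-U_W(N/4),\qquad U=\sum_WU_W(N^*)=\sum_N\sum_W\delta_W(N).$$
These quantities depend on $\lambda$, which ranges over the $O(L)$ values $2^a\epsilon/(4k)\le1$ with $a=0,1,\dots$. Define the threshold
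$$\vartheta=\lambda(k+s/2)+\epsilon/4 .$$

**Lemma 8.** *Assume (4.1) and the event of Lemma 7. If $\mathcal D$ has $(k,\gamma)$-similar means, then $U\le\vartheta-\epsilon/5$ for every $\lambda$. If $C(k+s)>\epsilon$, then $U\ge\vartheta+\epsilon/5$ for some $\lambda$.*

*Proof.* In the first case, cover the means by at most $k$ disjoint intervals of length at most $\gamma$. At most $k+B$ pairs consisting of such an interval and a piece intersect. Every $J_t(\ell)\subseteq W$ contains a mean that lies in $W$, so $\sum_Wr_W(N^*)\le k+B$. By the Cauchy–Schwarz inequality, and since $N^*\ge\epsilon^{-4}$,
$$U\le\lambda(k+B)+\sqrt{\frac{B\,\Gamma\,(k+3B)}{MN^*}}\le\lambda(k+s/10)+\epsilon/20\le\vartheta-\epsilon/5 .$$

In the second case, let $k'=k+s\le2k$. We first find a value of $\lambda$ such that
$$\lambda j+C(j)\ge\lambda k'+\epsilon/2\quad\text{for all }j\ge1. \tag{4.2}$$
Let $\lambda_0=C(k')-C(k'+1)$. By convexity, $C(j)\ge\epsilon+\lambda_0(k'-j)$ for all $j$. There are two cases.

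- If $\lambda_0\ge\epsilon/(4k)$, choose $\lambda\in(\lambda_0/2,\lambda_0]$. Then (4.2) follows from $C(j)\ge(\lambda/\lambda_0)C(j)$.
- Otherwise choose $\lambda=\epsilon/(4k)$. For $j\le k'$, we have $C(j)\ge\epsilon\ge\lambda k'+\epsilon/2$. For $j>k'$, use $\lambda_0<\lambda$.

Next, for every piece $W$ of depth $d$ and every $N\ge M4^d$, there are $r_W(N)+2$ windows whose cost on $W$ is at most $e_W(N)$. For $N>M4^d$, this follows from Lemma 7 and (4.1). For $N=M4^d$, apply Lemma 2 to a window that meets $W$. The resulting cost is at most $6\cdot2^{-d}\nu(W)=O(L/\sqrt{MN})$.

For each piece, use the value of $N$ that attains $U_W(N^*)$. Add one window for each marked cell of depth $H$. By Lemma 2, these cells cost at most $6\cdot2^{-H}\le6\epsilon^2$ in total. We obtain some number $j$ of windows with
$$\lambda j+C(j)\le U+2\lambda B+6\epsilon^2 .$$
Together with (4.2) and $B\le s/10$, this gives $U\ge\vartheta+\epsilon/5$. $\square$

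**Lemma 9.** *For every $\lambda$ and $N$,*
$$\sum_W\delta_W(N)^2\le\frac{\Gamma\,(U/\lambda+2B)}{MN}.$$

*Proof.* Suppose that $\delta_W(N)\ne0$. Then $U_W(N)=\lambda r_W(N)+e_W(N)$. If $N=M4^d$, then $\delta_W(N)=e_W(N)$. Otherwise, since $r_W$ is non-decreasing,
$$U_W(N)\le U_W(N/4)\le\lambda r_W(N)+2e_W(N)=U_W(N)+e_W(N).$$
In both cases, $|\delta_W(N)|\le e_W(N)$.

Every term in the minimum that defines $U_W(N^*)$ is at least $\lambda r_W(N)$. For $N'\ge N$ this holds by monotonicity of $r_W$, and for $N'<N$ the term is at least $U_W(N)$. So $r_W(N)\le U_W(N^*)/\lambda$. Summing $e_W(N)^2$ over the pieces with $\delta_W(N)\neq0$ proves the lemma. $\square$

---

**Algorithm 2** (distinguishing $k$ clusters from $k+s$ clusters)

1. Let $Q=\Theta(\Gamma L^2k/(M\epsilon^2))$.
2. For each power of four $N$ with $4M\le N\le N^*$, do the following.
   - Select each cell of depth $1\le d\le\log_4(N/M)$ independently with probability $\pi_N=\min\{1,Q/N\}$.
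   - For each anchor, look at its intervals of levels $1,\dots,\log_4(N/M)$ in order. Continue only while the previous interval meets the parent of a selected cell.
   - For each $t\le N$, let $\ell_t=\lfloor\log_4(N/t)\rfloor$, and look at $J_t(1),\dots,J_t(\ell_t)$ in order. Continue only while the previous interval meets a selected cell of depth at most $\ell_t$.
   - Determine which selected cells are pieces, and compute their values $\delta_W(N)$ for every $\lambda$.
3. For each $\lambda$, let $\hat U$ be the sum of $\delta_W(N)/\pi_N$ over all $N$ and all pieces $W$ selected in iteration $N$. REJECT if $\hat U>\vartheta$ for some $\lambda$, and otherwise ACCEPT.

---

The intervals are nested, so those that the algorithm skips cannot affect the quantities it computes.

**Theorem 5.** *For all $k$, $\gamma$ and integers $0\le s\le k$, one can distinguish collections with $(k,\gamma)$-similar means from collections that are $\epsilon$-far from $(k+s,\gamma)$-similar means using*
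$$O\left(\frac{k\log^{10}(1/\epsilon)}{(s+1)\,\epsilon^2}\right)$$
*queries.*

*Proof.* For $s<40(H+1)$, use Theorem 4. Otherwise use Algorithm 2. Fix all the nested intervals so that Lemma 8 applies. Over the selection of cells, $\hat U$ has mean $U$. By Lemma 9,
$$\mathrm{Var}[\hat U]\le\sum_N\frac NQ\sum_W\delta_W(N)^2\le\frac{\eta\,\epsilon^2}L\Big(1+\frac U{\lambda k}\Big),$$
where the constant $\eta$ can be made as small as we like through the choice of $Q$.

Consider a value of $\lambda$ for which $\Delta=|U-\vartheta|\ge\epsilon/5$. Since $\lambda k\ge\epsilon/4$, we have $\vartheta\le\frac52\lambda k$, and hence $U/(\lambda k)\le\frac52+4\Delta/\epsilon$. The variance is therefore $O(\eta\Delta^2/L)$. By Chebyshev's inequality and a union bound, with probability at least $9/10$, the numbers $\hat U$ and $U$ lie on the same side of $\vartheta$ for all such $\lambda$. By Lemma 8, the algorithm then accepts if $\mathcal D$ has the property, and rejects if $C(k+s)>\epsilon$.

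It remains to count the queries. The interval $J_t(\ell-1)$ meets $O(L+2^{\ell_t-\ell})$ cells of depth at most $\ell_t$, and the selection of cells is independent of it. So in iteration $N$, the expected cost of draw $t$ is
$$\sum_{\ell=1}^{\ell_t}O\big(\pi_N(L+2^{\ell_t-\ell})\,4^\ell L\big)=O(\pi_NL^2N/t).$$
In the same way, each anchor costs $O(\pi_NL^2N/M)$. An iteration thus costs $O(\pi_NNL^3)=O(QL^3)$, and there are $O(L)$ iterations. Since $M=\Omega(s/L)$, the total is $O(kL^{10}/(s\epsilon^2))$. $\square$

When $k$ is large, a few additional windows cannot lower the cost by much. So some slack is available even in the original problem.

**Corollary 6.** *For all $k$ and $\gamma$, the property of $(k,\gamma)$-similar means can be tested with $\tilde O(\min\{k,1/(k\epsilon)\}/\epsilon^2)$ queries. In particular, $\tilde O(\epsilon^{-5/2})$ queries always suffice.*

*Proof.* For $k=1$, use Theorem 4. For $2\le k\le2/\epsilon$, Lemma 1 gives
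$$C(k)-C(k+1)\le\frac{C(\lceil k/2\rceil)}{\lfloor k/2\rfloor}\le\frac{12}{k^2}.$$
Let $s=\lfloor\epsilon k^2/24\rfloor\le k$. By convexity, $C(k)>\epsilon$ implies $C(k+s)>\epsilon/2$. The tester in the proof of Theorem 5, run with $\epsilon/2$ in place of $\epsilon$, rejects in this case. Finally, $k/(s+1)\le\min\{k,24/(k\epsilon)\}$. $\square$

## 5. Earth Mover's Distance

The Earth Mover's Distance between two distributions over $\{0,\dots,n\}$, divided by $n$, is at most their $\ell_1$ distance. A collection that is $\epsilon$-far under the normalized Earth Mover's Distance is therefore $\epsilon$-far under $\ell_1$, and all our testers apply unchanged.

The normalized distance is also at least the difference between the normalized means. The proofs of Theorems 2 and 3 bound the distance from below only through the movement of the means, so both lower bounds carry over as well.

## References

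[1] T. Adar, E. Fischer, and A. Levi, *Support testing in the huge object model*, arXiv:2308.15988.

[2] A. Aggarwal, B. Schieber, and T. Tokuyama, *Finding a minimum-weight k-link path in graphs with the concave Monge property and applications*, Discrete Comput. Geom., 12 (1994).

[3] N. Alon, S. Dar, M. Parnas, and D. Ron, *Testing of clustering*, SIAM J. Discrete Math., 16 (2003).

[4] M.-F. Balcan, E. Blais, A. Blum, and L. Yang, *Active property testing*, in Proceedings of FOCS, 2012.

[5] C. L. Canonne and K. Wimmer, *Testing data binnings*, arXiv:2004.12893.

[6] B. Chazelle, R. Rubinfeld, and L. Trevisan, *Approximating the minimum spanning tree weight in sublinear time*, SIAM J. Comput., 34 (2005).

[7] P. Dewasurendra, *A round hierarchy for testing populations of coins*, preprint, 2026, doi:10.5281/zenodo.25687012.

[8] C. Gao, Y. Xu, S. Zheng, and L. Li, *Quantum speedups for testing similar means*, arXiv:2608.00741.

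[9] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008).

[10] I. J. Good, *The population frequencies of species and the estimation of population parameters*, Biometrika, 40 (1953).

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

[12] M. Kearns and D. Ron, *Testing problems with sublearning sample complexity*, J. Comput. System Sci., 61 (2000).

[13] J. C. H. Lee and P. Valiant, *Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins*, in Proceedings of SODA, 2021.

[14] R. Levi, D. Ron, and R. Rubinfeld, *Testing properties of collections of distributions*, Theory Comput., 9 (2013).

[15] R. Levi, D. Ron, and R. Rubinfeld, *Testing similar means*, SIAM J. Discrete Math., 28 (2014).

[16] Y. Liu, *Replication counts for estimating a distribution of means*, arXiv:2612.50815.

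[17] H. N. Nguyen and K. Onak, *Constant-time approximation algorithms via local improvements*, in Proceedings of FOCS, 2008.

[18] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., 39 (2009).

[19] K. Tian, W. Kong, and G. Valiant, *Learning populations of parameters*, in Proceedings of NIPS, 2017.

[20] G. Valiant and P. Valiant, *Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs*, in Proceedings of STOC, 2011.

[21] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, *Beyond the best: estimating distribution functionals in infinite-armed bandits*, in Proceedings of NeurIPS, 2022.
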